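\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{On the loss landscape of a class of neural networks\\ with linearly many parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

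\begin{abstract}
Global guarantees for the loss landscape of networks with standard activation functions have required about one hidden neuron per training sample. We show that for random inputs and norm-constrained hidden weights, a constant number of \emph{parameters} per sample suffices. For every labeling of $N$ samples in dimension $d\gtrsim\sqrt N$, every local minimum of the cross-entropy loss has training error $O(d/N)$, and all sublevel sets above a level that vanishes with $d/N$ are connected.
\end{abstract}

\section{Introduction}
Local search fits neural networks even to random labels \cite{Zhang}. In experiments it starts to succeed once the number of parameters is a small multiple of the number $N$ of training samples \cite{Geiger,OS}, although training is NP-hard in the worst case \cite{BR}. A popular explanation, borrowed from spin glasses, is that the critical points with high error are saddles, so that all local minima lie in a thin band at the bottom of the landscape \cite{Dauphin,Choro}. Justifying this picture under realistic assumptions was posed as an open problem in \cite{ChoroOpen}.

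The known global guarantees for standard activation functions need much larger networks. Nguyen, Mukkamala and Hein \cite{NMH} exclude bad local valleys when $N$ hidden neurons are connected to the output. For a dense layer with $d$ inputs this means $Nd$ weights. With $O(N)$ weights, a benign landscape is known for the quadratic activation \cite{SJL}, and the authors of that result ask for an extension to other activations and deeper networks. Other results at this size treat a neighborhood of the initialization, or most of the parameter space but not all of it.

\paragraph{Our contributions.}
Consider $N$ Gaussian inputs in $\R^d$ and a hidden layer of $n$ neurons, where $CN/d\le n\le d/C$. Thus $O(N)$ parameters suffice, and only $O(\sqrt N)$ neurons when $d$ is of order $\sqrt N$. The hidden weight matrix has spectral norm at most one (softplus, GELU) or orthonormal rows (softplus, GELU, sigmoid, tanh). The output weights are unconstrained. We prove that with high probability, for all labelings at once:
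\begin{itemize}
\item every local minimum misclassifies only $O(d)$ of the $N$ samples;
\item every sublevel set above a level $O(\sqrt{d/N}\log(eN/d))$ is connected, so there are no bad local valleys above this level;
\item for orthonormal rows, at every critical point with more errors and enough nonzero output weights, a constant fraction of the Hessian eigenvalues is negative;
\item for orthonormal rows and suitable fixed output weights, gradient flow reaches $O(d)$ errors from almost every starting point.
\end{itemize}
The results extend to non-Gaussian inputs and to trainable convolutional layers of any depth below the dense layer, provided the features are centered and scaled by a small constant.

To our knowledge this is the first description of the whole landscape of a non-polynomial network with $O(N)$ parameters. In exchange for the smaller size, and unlike \cite{NMH}, we need random inputs and a norm constraint, and we do not exclude local minima with $O(d)$ errors.

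\section{Description of network architecture}\label{sec:net}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The inputs $x_1,\dots,x_N\sim\mathcal N(0,\Id_{d_0})$ are independent and form the rows of $X$. The labels $y_i\in\{\pm1\}$ are arbitrary and may depend on $X$. Several classes are treated in Appendix \ref{app:ext}.

The lower layers, if there are any, compute features $h_U:\R^{d_0}\to\R^d$ with parameters $U\in\cU$. Let $H_U\in\R^{N\times d}$ have rows $h_U(x_i)$. The network output is
\[
f(x)=a_0+\sum_{j=1}^n a_j\,\sigma\big(\ip{w_j,h_U(x)}+b_j\big).
\]
Here $a_0\in\R$ and $a\in\R^n$ are free. Each $b_j$ lies in a compact interval $\cB$, which may be a point. The matrix $W\in\R^{n\times d}$ with rows $w_j$ lies in one of the two sets
\[
\cW_{\rm ball}=\{W:\|W\|\le1\},\qquad \cW_{\rm orth}=\{W:WW^T=\Id\}.
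\]
We call this set $\cW$. The set of possible row norms is $S=[0,1]$ or $S=\{1\}$, respectively. Local minima and paths are understood relative to this parameter space, so local minima on its boundary are included.

For $\theta=(U,W,b,a_0,a)$ the cross-entropy loss is
\[
\Phi(\theta)=\frac1N\sum_{i=1}^N\log\big(1+e^{-y_if(x_i)}\big).
\]
Let $p_i=1/(1+e^{y_if(x_i)})$ be the probability assigned to the wrong label. Sample $i$ is an \emph{error} if $y_if(x_i)\le0$.

\begin{lemma}\label{lem:res}
There are at most $4|p|^2$ errors, and
\[
N\Phi+\sum_i p_iy_if(x_i)\le \sqrt N\,|p|\,\log\frac{e\sqrt N}{|p|}\le N .
\]
\end{lemma}
\begin{proof}
An error has $p_i\ge1/2$. The left side equals $\sum_i[-p_i\log p_i-(1-p_i)\log(1-p_i)]$, which is at most $\sum_ip_i\log(e/p_i)$. The function $t\log(e/t)$ is concave and increasing on $[0,1]$, and the mean of the $p_i$ is at most $|p|/\sqrt N$.
\end{proof}

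\section{Main result}
Throughout, $Z$ is a standard normal variable. Constants depend only on $\sigma$, $\cB$, $S$ and the numbers $\kappa,L,\gamma$ below, never on the dimensions. The constants $c,C>0$ may change from line to line.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The activation $\sigma$ is $C^4$. The functions $\sigma'(t)$ and $(1+|t|)\sigma^{(k)}(t)$, $k=2,3,4$, are bounded.
\item One of the following holds.
\begin{itemize}
\item[(A)] \emph{One hidden layer.} We have $h_U(x)=x$ and put $N_0=0$. There is $\kappa\ge0$ such that for all $s\in S$ and $b\in\cB$ the function $\chi(t)=st\,\sigma'(st+b)-\sigma''(st+b)-\kappa\sigma(st+b)$ satisfies
\begin{equation}\label{eq:crit}
\Var\chi'(Z)<4\,\E\,\sigma''(sZ+b)^2 .
\end{equation}
\item[(B)] \emph{Deep features.} The function $\sigma''$ has no zero in $\cB$. We have $h_U=\gamma\bar h_U$, where $0<\gamma\le\gamma_0(\sigma,\cB,L)$ for a sufficiently small $\gamma_0\le1$. Each $\bar h_U$ is $L$-Lipschitz, with $\E\bar h_U(x_1)=0$ and $\E|\bar h_U(x_1)|^2\ge d$. The set $\cU$ is a compact path-connected subset of the unit ball of $\R^q$, and
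\[
|\bar h_U(x)-\bar h_{U'}(x)|\le\Lambda|U-U'|(1+|x|)
\]
for some $\Lambda\ge1$. We put $N_0=q\log(3\Lambda\sqrt{d_0})$ and $\kappa=2$.
\end{itemize}
\item We have $d\le N$ and $C_*(N+N_0)/d\le n\le d/C_*$, for a sufficiently large constant $C_*$.
\end{enumerate}
\end{assumption}

Appendix \ref{app:act} verifies \eqref{eq:crit} for the following activations, at their usual scale:
\begin{itemize}
\item softplus, with either choice of $\cW$ and any $\cB$;
\item GELU, with either choice of $\cW$ and $\cB=\{0\}$;
\item sigmoid and tanh, with $\cW_{\rm orth}$ and $\cB=\{0\}$.
\end{itemize}

For an example of (B), compose $D$ residual layers $h\mapsto h+\frac1{2D}\mathrm{ReLU}(U_kh)$, where each $U_k$ is a trainable convolution with $\|U_k\|\le1$. This map changes distances by a factor between $1/2$ and $\sqrt e$. Subtracting its mean and multiplying by $2$ gives $\bar h_U$ with $L=4$, for every depth $D$. Up to $O(N/\log N)$ filter weights keep $N_0=O(N)$. When $\cU$ is a point, (B) describes one hidden layer on non-Gaussian inputs. The third condition implies $n\ge C_*$ and $N\le d^2/C_*^2$.

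The derivatives of the loss are governed by the correlation of a neuron with the residual. For a feature matrix $H$ with rows $h_i$ and a vector $r\in\R^N$, put
\[
g(w,b)=\sum_i r_i\,\sigma(\ip{w,h_i}+b).
\]
With derivatives taken in $w$, define
\[
g_j=g(w_j,b_j),\qquad G_{jl}=\ip{\nabla g(w_j,b_j),w_l},\qquad M_j=\nabla^2g(w_j,b_j)-G_{jj}\Id .
\]
Unless stated otherwise, $H=H_U$. We consider vectors $r$ that are spread over many samples:
\[
\cK=\Big\{r\in\R^N:\ |r|\le1,\ \ |r|_\infty\le(Kd)^{-1/2},\ \ \sum_ir_i=0\Big\}.
\]
A symmetric $d\times d$ matrix $A$ is \emph{$\eta$-indefinite} if both $A$ and $-A$ have at least $\eta d$ eigenvalues that are at least $\eta\sqrt d$. The key lemma says that most neurons with $g_j\approx0$ see curvature of both signs, whatever the residual is.

\begin{lemma}\label{lem:key}
There are constants $K\ge1$ and $\eta,C_1>0$ with the following property. Let $\varepsilon>0$, and let Assumption \ref{ass} hold with $C_*$ large enough in terms of $\varepsilon$. With probability at least $1-2e^{-N}$, for all $U,W,b$ and all unit vectors $r\in\cK$:
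\begin{enumerate}
\item There are $\eta$-indefinite matrices $A_j$ such that $R_j=M_j+\kappa g_j\Id-A_j$ satisfy $\sum_j\|R_j\|_*\le\varepsilon nd^{3/2}$.
\item There are decompositions $G=G^{(1)}+G^{(2)}$ and $(g_j)_j=g^{(1)}+g^{(2)}$ with
\[
\|G^{(1)}\|_F,\ |g^{(1)}|\le C_1\sqrt{nd},\qquad \|G^{(2)}\|_*,\ |g^{(2)}|_1\le\varepsilon n\sqrt d .
\]
\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
The full proof is in Appendix \ref{app:key}. Fix $r$ first. In case (A) the spectrum of $M_j+\kappa g_j\Id$ is a shifted semicircle. Apart from a term linear in $w_j$, which is negligible for most $j$, condition \eqref{eq:crit} makes the shift smaller than the radius, simultaneously for all $w_j$.

This statement cannot hold for all $r$ at once, because $r$ can be adapted to one neuron. However, there are only $e^{O(N)}$ essentially different vectors $r$. By Gaussian isoperimetry, for each of them the statement becomes true after changing $X$ by $O(\sqrt N)$ in Frobenius norm. Since $\|W\|\le1$, the $n$ neurons share this change, and the pre-activations of a typical neuron move by only $O(\sqrt{N/n})$. This is small compared with $\sqrt d$ exactly when $nd\gg N$.
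\end{proof}

From now on $\varepsilon$ is a sufficiently small constant and we work on the event of Lemma \ref{lem:key}. At a point $\theta$ we always take $r=(y_ip_i)_i/|p|$. If $\partial\Phi/\partial a_0=0$ and $|p|^2>Kd$, then $r$ is a unit vector in $\cK$.

Let $J\subseteq[n]$, and let $\mathcal V_J$ be the space of matrices $V\in\R^{n\times d}$ with $VW^T=0$ whose rows $v_j$ vanish for $j\notin J$. For small $|t|$ the curve
\begin{equation}\label{eq:curve}
W(t)=(\Id-t^2VV^T)^{1/2}W+tV
\end{equation}
stays in $\cW$ and moves only the rows in $J$.

\begin{lemma}\label{lem:saddle}
Suppose that $\partial\Phi/\partial a_0=0$ and $|p|^2>Kd$. Let $|J|\ge n/4$ and $a_j\ne0$ for $j\in J$. Assume that $\Phi$ is stationary under rotating any two rows in $J$ into each other, and that
\begin{equation}\label{eq:energy}
\sum_{j\in J}\sign(a_j)\,g_j\le\varepsilon n\sqrt d .
\end{equation}
Then the second derivative of $\Phi$ along \eqref{eq:curve} is negative definite on a subspace of $\mathcal V_J$ of dimension at least $c\,nd$.
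\end{lemma}
\begin{proof}
At $t=0$ we have $\dot w_j=v_j$ and $\ddot w_j=-\sum_l\ip{v_j,v_l}w_l$. Hence
\begin{equation}\label{eq:hess}
N\ddot\Phi=\sum_ip_i(1-p_i)\dot f(x_i)^2-|p|\,Q,\qquad
Q=\sum_{j}a_jv_j^TM_jv_j-\sum_{j\ne l}a_jG_{jl}\ip{v_j,v_l}.
\end{equation}
The first sum vanishes on a subspace of codimension at most $N\le nd/C_*$. So it suffices to show that $Q$ is positive definite on a subspace of dimension $c\,nd$. All indices below range over $J$.

\emph{Removing the scale of the output weights.} Put $s_j=\sign a_j$ and $v_j=|a_j|^{-1/2}u_j$. Then
\[
Q=\sum_js_ju_j^TM_ju_j-\sum_{j\ne l}T_{jl}\ip{u_j,u_l},\qquad T_{jl}=\frac{a_jG_{jl}}{\sqrt{|a_ja_l|}} .
\]
Stationarity in the direction $\dot w_j=w_l$, $\dot w_l=-w_j$ gives $a_jG_{jl}=a_lG_{lj}$, so $T$ is symmetric. Moreover, $T$ is similar to the matrix $(s_jG_{jl})$. By Lemma \ref{lem:matrix}(3), $T=T^{(1)}+T^{(2)}$ with symmetric summands satisfying $\|T^{(1)}\|_F\le C_1\sqrt{nd}$ and $\|T^{(2)}\|_*\le\varepsilon n\sqrt d$.

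\emph{Counting positive directions.} Since $n\le d/C_*$, there is a subspace $E_j\subseteq\ker W$ of dimension $k=\lceil\eta d/2\rceil$ on which $s_ju^TA_ju\ge\eta\sqrt d\,|u|^2$. On $E=\bigoplus_jE_j$ we have $Q\ge Q_1+Q_2$, where
\begin{align*}
Q_1&=\sum_j\big(\eta\sqrt d-\kappa s_jg^{(1)}_j\big)|u_j|^2-\sum_{j\ne l}T^{(1)}_{jl}\ip{u_j,u_l},\\
Q_2&=\sum_js_j\big(u_j^TR_ju_j-\kappa g^{(2)}_j|u_j|^2\big)-\sum_{j\ne l}T^{(2)}_{jl}\ip{u_j,u_l}.
\end{align*}
View these forms as symmetric operators on $E$. Compression to $E$ does not increase the Frobenius or nuclear norm, and deleting the diagonal of a matrix at most doubles them. Therefore
\[
\|Q_1\|_F\le Cd\sqrt n,\qquad \|Q_2\|_*\le(3+\kappa)\varepsilon nd^{3/2}.
\]
The terms with $j\neq l$ have zero trace, so \eqref{eq:energy} gives
\[
\tr Q_1\ge k(\eta/4-2\kappa\varepsilon)n\sqrt d\ge\eta^2nd^{3/2}/16 .
\]
Let $\Pi$ be the projection onto the positive eigenspace of $Q_1+Q_2$, and let $m$ be its rank. Then
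\[
\tr Q_1-\|Q_2\|_*\le\tr(Q_1+Q_2)\le\tr\Pi(Q_1+Q_2)\le\sqrt m\,\|Q_1\|_F+\|Q_2\|_* .
\]
For small $\varepsilon$ this yields $m\ge c\,nd$.
\end{proof}

To construct paths we add weight decay and freeze some rows. For $\lambda\in[0,\infty]^n$ let
\[
\Phi_\lambda=\Phi+\frac1N\sum_j\lambda_ja_j^2,
\]
where $\lambda_j=\infty$ means that $a_j$ is fixed at zero and its term is omitted. A \emph{$J$-slice} is a subset of the parameter space in which only $a_0$, $a$ and the rows $w_j$, $j\in J$, vary.

\begin{lemma}\label{lem:min}
Let $|J_0|\ge n/3$ and $\lambda_j\le d$ for $j\in J_0$. Every local minimum of $\Phi_\lambda$ on a $J_0$-slice satisfies
\[
|p|^2\le Kd\qquad\text{and}\qquad\Phi_\lambda\le\delta:=\sqrt{Kd/N}\,\log(eN/d).
\]
\end{lemma}
\begin{proof}
Stationarity in the output weights gives $\sum_ir_i=0$, and $|p|g_j=2\lambda_ja_j$ whenever $\lambda_j<\infty$. Thus $\sum_ip_iy_if(x_i)=2\sum_j\lambda_ja_j^2$. By Lemma \ref{lem:res}, the second claim follows from the first, and also $2\sum_j\lambda_ja_j^2\le N$.

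Suppose that $|p|^2>Kd$. Then $\sum_{j\in J_0}g_j^2\le2dN/|p|^2\le2N$. Hence $\sum_{j\in J_0}|g_j|\le\sqrt{2nN}\le\varepsilon n\sqrt d$, and \eqref{eq:energy} holds for every $J\subseteq J_0$.

Consider $j\in J_0$ with $a_j=0$. Move $w_j$ along \eqref{eq:curve} with $V=e_ju^T$, where $u\in\ker W$. Neither $\Phi_\lambda$ nor $r$ changes, so for small $t$ we are still at a local minimum. Stationarity in $a_j$ gives $g(w_j(t),b_j)=0$ for all small $t$. Therefore $g_j=0$ and, by differentiating twice, $u^TM_ju=0$. So the forms $R_j$ and $-A_j$ agree on $\ker W$, which implies $\|R_j\|_*\ge\eta^2d^{3/2}/2$. This can happen for at most $2\varepsilon n/\eta^2\le n/12$ indices.

Lemma \ref{lem:saddle} therefore applies to $J=\{j\in J_0:a_j\ne0\}$. It gives a curve in the slice along which the second derivative is negative, a contradiction.
\end{proof}

We use the following terminology, adapted from \cite{NMH}.

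\begin{definition}
A local valley at level $\alpha$ is a connected component of $\cL_\alpha=\{\theta:\Phi(\theta)<\alpha\}$. It is bad if the infimum of $\Phi$ on it exceeds the global infimum.
\end{definition}

\begin{theorem}\label{th:main}
Under Assumption \ref{ass}, with probability at least $1-2e^{-N}$, the following holds for all $y\in\{\pm1\}^N$, where $\delta=\sqrt{Kd/N}\log(eN/d)$.
\begin{enumerate}
\item Every local minimum of $\Phi$ has at most $4Kd$ errors and loss at most $\delta$. The same holds for $\Phi+\frac\lambda N|a|^2$ with $0\le\lambda\le d$.
\item For every $\alpha>\delta$ the set $\cL_\alpha$ is nonempty and path-connected. In particular, there is no bad local valley at a level above $\delta$. In case (A) with $\cW_{\rm ball}$, the loss on $\cL_\alpha$ gets arbitrarily close to zero.
\item Let $\cW=\cW_{\rm orth}$. At every critical point in $(W,a_0,a)$ with more than $4Kd$ errors and at least $n/4$ nonzero entries in $a$, the Riemannian Hessian has at least $c\,nd$ negative eigenvalues.
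\item Let $\cW=\cW_{\rm orth}$, let $\sigma$ be real analytic, and let both labels occur. Fix $U$, $b$ and $a$, with $|a_1|=\dots=|a_n|\ge(\log n)/\sqrt n$. From almost every starting point, Riemannian gradient flow in $(W,a_0)$ converges to a point with at most $4Kd$ errors.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{1.} Apply Lemma \ref{lem:min} with $J_0=[n]$, and then Lemma \ref{lem:res}.

\smallskip\noindent\textbf{2.} If all labels agree, increasing $y_1a_0$ lowers the loss and pushes any given path into $\cL_\alpha$. So assume that both labels occur. Then $\Phi_\lambda$ has compact closed sublevel sets whenever all $\lambda_j>0$. Split $[n]$ into halves $J_1,J_2$, each of size at least $n/3$. The free rows of a slice range over a convex set or over a connected Stiefel manifold. Hence slices are path-connected and locally path-connected.

\emph{Descent.} Let all $\lambda_j>0$, with $\lambda_j\le1$ on $J_1$, and let $\Phi_\lambda(\theta)<\alpha$. In the $J_1$-slice through $\theta$, take the path component of $\theta$ in $\{\Phi_\lambda<\alpha\}$. It is open, and it is relatively closed in $\{\Phi_\lambda<\alpha\}$. By compactness $\Phi_\lambda$ attains its minimum on it, at a local minimum of the slice. By Lemma \ref{lem:min}, $\theta$ is thus joined, inside the slice and inside $\{\Phi_\lambda<\alpha\}\subseteq\cL_\alpha$, to a point with $\Phi_\lambda\le\delta$. The same lemma, applied to a global minimum of $\Phi_\lambda$, shows that $\cL_\alpha$ is nonempty.

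\emph{Switching off one half.} Let $\theta\in\cL_\alpha$. Choose all $\lambda_j\in(0,1]$ so small that $\Phi_\lambda(\theta)<\alpha$, and descend. Multiply the $\lambda_j$ with $j\in J_2$ by a fixed factor in $(1,\alpha/\delta)$. We still have $\Phi_\lambda<\alpha$, so we can descend again. As this is repeated, $a_j^2\le N\delta/\lambda_j\to0$ for $j\in J_2$. The hidden activations are uniformly bounded and the loss is Lipschitz in the outputs. After finitely many rounds we can therefore shrink $a_{J_2}$ to zero while keeping $\Phi_\lambda<\alpha$, and set $\lambda_j=\infty$ on $J_2$.

By symmetry between the halves, it remains to join such a point $\theta$ to a point $\theta'=(U',W',b',a_0',a')\in\cL_\alpha$ with $a'_{J_1}=0$.

\emph{Transport.} Choose $O\in SO(d)$ such that the rows of $W'_{J_2}O$ are orthogonal to those of $W_{J_1}$. As $a_{J_2}=0$, we can move $W_{J_2}$ to $W'_{J_2}O$ inside $\cW$ at constant loss. Take paths $U(t),b(t),O(t)$, $t\in[0,1]$, from $U,b,O$ to $U',b',\Id$.

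Suppose we are at a point with $\Phi_\lambda\le\delta$ whose parameters include $U(t)$, $b(t)$ and $W_{J_2}=W'_{J_2}O(t)$. Keep the output weights and follow
\[
t'\mapsto\big(U(t'),\,WO(t)^TO(t'),\,b(t')\big).
\]
By compactness of $\{\Phi_\lambda\le\delta\}$ there is $\tau>0$, independent of the point and of $t$, such that $\Phi_\lambda<\alpha$ for $t\le t'\le\min(t+\tau,1)$. Then descend, which leaves $U$, $b$ and $W_{J_2}$ unchanged. After finitely many rounds we reach $U'$, $b'$ and $W'_{J_2}$.

Replacing the output weights by $(a_0',a')$ now gives the same function as $\theta'$. Since $\Phi$ is convex in the output weights, the segment to this point lies in $\cL_\alpha$. Finally, move $W_{J_1}$ to $W'_{J_1}$ at constant loss. This proves path-connectedness.

\emph{The infimum.} In case (A) with $\cW_{\rm ball}$, condition \eqref{eq:crit} at $s=0$ gives $\sigma''(b)\ne0$. Take four neurons with bias $b$ and weights $t(\pm u\pm v)$, and give them output weights $\pm1/(4t^2\sigma''(b))$ according to the product of the two signs. Their sum tends to $\ip{u,x}\ip{v,x}$ as $t\to0$. So the network approximates every linear combination of the monomials $\ip{e_j,x}\ip{e_k,x}$ with $j\le n/4<k\le d$. There are at least $N$ of these and they are linearly independent. Almost surely they therefore interpolate all labels, and scaling the output gives $\inf\Phi=0$.

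\smallskip\noindent\textbf{3.} At such a point $|p|^2>Kd$ and all $g_j$ vanish. Apply Lemma \ref{lem:saddle}.

\smallskip\noindent\textbf{4.} The loss is analytic and has compact sublevel sets, so every trajectory converges to a critical point \cite{Loj}. For a $C^1$ map with invertible differential, the points whose orbits converge to linearly unstable fixed points form a null set \cite[Theorem 2]{Lee}. Applied to the time-one map of the flow, this shows that the Hessian at the limit is positive semidefinite for almost every start. If $|p|^2>Kd$ at such a limit, then Lemma \ref{lem:res} gives
\[
\sum_j\sign(a_j)g_j=\frac{\sum_ip_iy_if(x_i)}{|a_1|\,|p|}\le\frac{\sqrt N\log(e\sqrt{N/d})}{|a_1|}\le\sqrt{nN}\le\varepsilon n\sqrt d .
\]
Lemma \ref{lem:saddle} with $J=[n]$ then gives a contradiction.
\end{proof}

Theorem \ref{th:main} puts no bound on the output weights and makes no reference to an initialization. It also covers labels that depend on a few directions of the input, for which some neurons can be strongly correlated with the residual. Lemma \ref{lem:key} shows that such neurons are always a small minority.

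\section{Related work}
Networks with about $N$ neurons have no bad valleys or basins \cite{NMH,Venturi,LDS}, and under further conditions their sublevel sets are connected \cite{Nguyen}. These results hold for essentially all data and at all loss levels. For ReLU networks and worst-case data, nearly $N$ neurons are necessary \cite{SSG}. Width alone does not remove non-strict local minima \cite{DLS}.

The closest result with $O(N)$ parameters is \cite{SJL}; see also \cite{DuLee}. There all local minima are global, but the activation is quadratic. For other activations, earlier work treats differentiable local minima of a randomly perturbed loss \cite{SC}, most activation regions \cite{SH,KMTM}, critical points whose weights satisfy a diversity condition \cite{XLS}, or the tangent kernel near a random initialization \cite{OS,MZhong,BAM}. Connectivity with fewer than $N$ neurons is known for endpoints with additional properties \cite{Kudi,NBM}. For arbitrary endpoints, the barrier bounds of \cite{FB,Baturin} decay like $n^{-O(1/d)}$.

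Our proof builds on several earlier ideas. Comparing a semicircular Hessian with a shift tied to the energy is central to the theory of spherical spin glasses \cite{ABC}. Related Kac--Rice computations exist for empirical risks with one or boundedly many neurons \cite{MBB,AMS}. Counting negative directions against the rank of the first term in \eqref{eq:hess} is the jamming argument of \cite{Geiger}, where a positive fraction of negative directions is a hypothesis; Lemma \ref{lem:saddle} proves it in our setting. Our use of Gordon's inequality follows Montanari and Zhou \cite{MZhou}. Isoperimetry is combined with parameter counting in \cite{BS}, and connecting two networks through their halves goes back to \cite{Kudi}.

\section{Conclusion}
For random inputs and norm-constrained hidden weights, linearly many parameters confine all local minima and all bad valleys of a smooth network to a thin band at the bottom of the landscape. We do not know whether this band contains suboptimal local minima. The range $N\gg d^2$ and deep networks with dense lower layers also remain open.

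{\small
\begin{thebibliography}{99}\setlength{\itemsep}{0pt}
\bibitem{AMS} K. Asgari, A. Montanari, B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.
\bibitem{ABC} A. Auffinger, G. Ben Arous, J. \v Cern\'y. Random matrices and complexity of spin glasses. \emph{Comm. Pure Appl. Math.}, 2013.
\bibitem{BY} Z. Bai, Y. Yin. Convergence to the semicircle law. \emph{Ann. Probab.}, 1988.
\bibitem{Baturin} S. Baturin. From approximation rates to loss-landscape barrier decay in shallow ReLU networks. arXiv:2602.17596, 2026.
\bibitem{Bhatia} R. Bhatia. \emph{Matrix Analysis}. Springer, 1997.
\bibitem{BR} A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. \emph{NIPS}, 1988.
\bibitem{BAM} S. Bombari, M. H. Amani, M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. \emph{NeurIPS}, 2022.
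\bibitem{BLM} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford, 2013.
\bibitem{BS} S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. \emph{NeurIPS}, 2021.
\bibitem{Choro} A. Choromanska et al. The loss surfaces of multilayer networks. \emph{AISTATS}, 2015.
\bibitem{ChoroOpen} A. Choromanska, Y. LeCun, G. Ben Arous. Open problem: the landscape of the loss surfaces of multilayer networks. \emph{COLT}, 2015.
\bibitem{Dauphin} Y. Dauphin et al. Identifying and attacking the saddle point problem in high-dimensional non-convex optimization. \emph{NIPS}, 2014.
\bibitem{DLS} T. Ding, D. Li, R. Sun. Sub-optimal local minima exist for neural networks with almost all non-linear activations. arXiv:1911.01413, 2019.
\bibitem{Dirksen} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 2015.
\bibitem{DuLee} S. Du, J. Lee. On the power of over-parametrization in neural networks with quadratic activation. \emph{ICML}, 2018.
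\bibitem{FB} C. D. Freeman, J. Bruna. Topology and geometry of half-rectified network optimization. \emph{ICLR}, 2017.
\bibitem{Geiger} M. Geiger et al. Jamming transition as a paradigm to understand the loss landscape of deep neural networks. \emph{Phys. Rev. E}, 2019.
\bibitem{Gordon} Y. Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 1985.
\bibitem{KMTM} K. Karhadkar, M. Murray, H. Tseran, G. Mont\'ufar. Mildly overparameterized ReLU networks have a favorable loss landscape. arXiv:2305.19510, 2023.
\bibitem{Kudi} R. Kuditipudi et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. \emph{NeurIPS}, 2019.
\bibitem{Lee} J. Lee et al. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 2019.
\bibitem{LDS} D. Li, T. Ding, R. Sun. On the benefit of width for neural networks: disappearance of basins. arXiv:1812.11039, 2018.
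\bibitem{Loj} S. \L ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria}, Bologna, 1984.
\bibitem{MBB} A. Maillard, G. Ben Arous, G. Biroli. Landscape complexity for the empirical risk of generalized linear models. \emph{MSML}, 2020.
\bibitem{MM} L. Miolane, A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 2021.
\bibitem{MZhong} A. Montanari, Y. Zhong. The interpolation phase transition in neural networks. \emph{Ann. Statist.}, 2022.
\bibitem{MZhou} A. Montanari, K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.
\bibitem{Nguyen} Q. Nguyen. On connected sublevel sets in deep learning. \emph{ICML}, 2019.
\bibitem{NBM} Q. Nguyen, P. Br\'echet, M. Mondelli. When are solutions connected in deep networks? \emph{NeurIPS}, 2021.
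\bibitem{NMH} Q. Nguyen, M. C. Mukkamala, M. Hein. On the loss landscape of a class of deep neural networks with no bad local valleys. \emph{ICLR}, 2019.
\bibitem{OS} S. Oymak, M. Soltanolkotabi. Toward moderate overparameterization. \emph{IEEE J. Sel. Areas Inf. Theory}, 2020.
\bibitem{SSG} A. Sharifnassab, S. Salehkaleybar, S. J. Golestani. Bounds on over-parameterization for guaranteed existence of descent paths in shallow ReLU networks. \emph{ICLR}, 2020.
\bibitem{SJL} M. Soltanolkotabi, A. Javanmard, J. Lee. Theoretical insights into the optimization landscape of over-parameterized shallow neural networks. arXiv:1707.04926, 2017.
\bibitem{SC} D. Soudry, Y. Carmon. No bad local minima: data independent training error guarantees for multilayer neural networks. arXiv:1605.08361, 2016.
\bibitem{SH} D. Soudry, E. Hoffer. Exponentially vanishing sub-optimal local minima in multilayer neural networks. arXiv:1702.05777, 2017.
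\bibitem{TOH} C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{Venturi} L. Venturi, A. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. \emph{JMLR}, 2019.
\bibitem{XLS} B. Xie, Y. Liang, L. Song. Diverse neural network learns true target functions. \emph{AISTATS}, 2017.
\bibitem{Zhang} C. Zhang et al. Understanding deep learning requires rethinking generalization. \emph{ICLR}, 2017.
\end{thebibliography}}

\appendix
\section{Mathematical tools}
We use Gaussian concentration for Lipschitz functions, the Gaussian Poincar\'e inequality, and the isoperimetric bound $\P(\dist(X,\mathcal E)>t)\le e^{-t^2/2}$ for $\P(X\in\mathcal E)\ge1/2$ \cite{BLM}. The last of these and a union bound give the following.

\begin{lemma}\label{lem:iso}
Let $\mathcal E_1,\dots,\mathcal E_m$ be closed sets with $\P(X\in\mathcal E_k)\ge1/2$. With probability at least $1-e^{-N}$, the matrix $X$ is within Frobenius distance $\sqrt{2(N+\log m)}$ of each of them.
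\end{lemma}

\begin{lemma}\label{lem:gordon}
Let $X\in\R^{N\times d}$, $\zeta\in\R^N$ and $\omega\in\R^d$ be independent and standard Gaussian. For every Borel set $\mathcal T\subseteq\R^N$ and every $t>0$,
\[
\P\big(\dist(Xu,\mathcal T)\ge t\text{ for some unit vector }u\big)\le2\P(\zeta\notin\mathcal T)+2\P(|\omega|\ge t).
\]
\end{lemma}
\begin{proof}
The Gaussian min-max theorem \cite{Gordon,TOH,MM} states that, for compact index sets and continuous $\psi$,
\[
\P\Big(\min_{u,\xi}\max_v\,[v^TXu+\psi(u,\xi,v)]\le0\Big)\le2\,\P\Big(\min_{u,\xi}\max_v\,[|u|\ip{\zeta,v}+|v|\ip{\omega,u}+\psi(u,\xi,v)]\le0\Big).
\]
Take unit vectors $u,v$ and $\psi=-\ip{v,\xi}$, with $\xi$ in a compact set $\mathcal A\subseteq\{\dist(\cdot,\mathcal T)\ge t\}$. The left event says that some $Xu$ lies in $\mathcal A$. The right event says that $\dist(\zeta,\mathcal A)\le|\omega|$. Now let $\mathcal A$ increase to the whole set.
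\end{proof}

\begin{lemma}\label{lem:chain}
Let $Y_1,\dots,Y_N$ be independent copies of a continuous process $Y$ on a subset of $\R^k$ of diameter at most $C$, and let $0<\nu\le1$. Suppose that $Y(t)-Y(t')$ has subexponential norm at most $C|t-t'|$ and $L^2$ norm at most $C\nu|t-t'|$. Suppose that for some $t_0$ these norms of $Y(t_0)$ are at most $C$ and $C\nu$. Then for $v\in\R^N$,
\[
\Big\|\sup_t\Big|\sum_iv_i\big(Y_i(t)-\E Y(t)\big)\Big|\Big\|_{L^2}\le C'\big(\sqrt{\nu k}\,|v|+k|v|_\infty\big).
\]
\end{lemma}
\begin{proof}
By Cauchy--Schwarz, $\E|Y(t)-Y(t')|^m\le m!\,\nu\,(C'|t-t'|)^m$ for $m\ge2$. By Bernstein's inequality, an increment of the sum exceeds $C'|t-t'|(\sqrt{\nu u}\,|v|+u|v|_\infty)$ in absolute value with probability at most $2e^{-u}$. The value at $t_0$ is bounded in the same way. The claim is now the chaining bound for mixed tails \cite[Theorem 3.5]{Dirksen}, with covering numbers $(C'/\rho)^k$ at scale $\rho$.
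\end{proof}

The next lemma is a weighted form of the theorem of Bai and Yin \cite{BY}.

\begin{lemma}\label{lem:semi}
Let $x_i\sim\mathcal N(0,\Id_d)$ be independent and $|v|=1$. If $d\to\infty$ and $d|v|_\infty^2\to0$, the spectral distribution of $B=d^{-1/2}\sum_iv_i(x_ix_i^T-\Id)$ converges in probability to the semicircle law on $[-2,2]$.
\end{lemma}
\begin{proof}
Fix $z$ with positive imaginary part. Put $R=(B-z)^{-1}$, $m=\tr R/d$ and $F=\sum_iv_i^2x_ix_i^T$. Gaussian integration by parts gives
\[
1+z\E m=d^{-1}\E\tr(BR)=-d^{-2}\,\E\big[\tr R\,\tr(FR)+\tr(FR^2)\big].
\]
The last term contributes $O(1/d)$. Since $\E\|F-\Id\|_F^2\le2d^2|v|_\infty^2=o(d)$, we have $\tr(FR)/d-m\to0$ in $L^2$. The Poincar\'e inequality gives $\Var m=O(d^{-2})$. Hence $1+z\E m+(\E m)^2\to0$, and $m$ converges in probability to the Stieltjes transform of the semicircle law.
\end{proof}

\begin{lemma}\label{lem:matrix}\leavevmode
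\begin{enumerate}
\item For diagonal $D$ we have $\|H^TDH-\tilde H^TD\tilde H\|_*\le\|H-\tilde H\|_F(\|DH\|_F+\|D\tilde H\|_F)$.
\item Let $A,E$ be symmetric with $\|E\|_*\le kt$. If $A$ has $m$ eigenvalues $\ge u$, then $A+E$ has at least $m-k$ eigenvalues $\ge u-t$.
\item If a symmetric matrix $T$ is similar to $B_1+B_2$, then $T=T_1+T_2$ with symmetric $T_1,T_2$ satisfying $\|T_1\|_F\le\|B_1\|_F$ and $\|T_2\|_*\le\|B_2\|_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from $\|AB\|_*\le\|A\|_F\|B\|_F$. In part 2, $E$ has at most $k$ singular values above $t$, so the min-max principle applies.

For part 3, let $s(B)$ be the decreasing vector of singular values. By the inequalities of Weyl and Ky Fan, the vector of absolute eigenvalues of $T$ is weakly majorized by $s(B_1)+s(B_2)$. It thus equals $Ps(B_1)+Ps(B_2)$ for a doubly substochastic matrix $P$ \cite[Chapter II]{Bhatia}. Such a matrix is a contraction in $\ell_1$ and in $\ell_2$. Split $T$ accordingly in its eigenbasis.
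\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
For a matrix $H$, a vector $r\in\cK$ and a single neuron $(w,b)$ with $s=|w|$, define
\[
A(w,b)=\nabla^2g-\big(\ip{\nabla g,w}-\kappa g-\beta\ip{H^Tr,w}\big)\Id .
\]
In case (B) we take $\beta=-\sigma'(b)$. In case (A) we take
\[
\beta=\E\big[(1-\kappa)\sigma'(sZ+b)+sZ\sigma''(sZ+b)-\sigma'''(sZ+b)\big],
\]
so that $s\beta=\E\chi'(Z)$. In both cases $|\beta|\le C$. Call $H$ \emph{$r$-regular} if:
\begin{enumerate}
\item[(R1)] $\max_i|h_i|\le C_0\sqrt d$, $\ \|\diag(r)H\|\le C_0$ and $|H^Tr|\le C_0\sqrt d$.
\item[(R2)] $|\nabla g(w,b)|\le C_0\sqrt d$ for all $|w|\le1$ and $b\in\cB$.
\item[(R3)] For all $|w|\in S$ and $b\in\cB$ we have $\|A(w,b)\|_*\le C_0d^{3/2}$, and $A(w,b)$ is $\eta$-indefinite if $|r|\ge1/2$.
\end{enumerate}
Since $g(0,b)=0$, condition (R2) also gives $|g(w,b)|\le C_0\sqrt d$.

\begin{lemma}\label{lem:reg}
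There are constants $K,\eta,C_0$ such that, for $C_*$ large enough and for every fixed $U\in\cU$ and $r\in\cK$, the matrix $H_U$ is $r$-regular with probability at least $1/2$.
\end{lemma}

\subsection{From one residual to all residuals}
We first deduce Lemma \ref{lem:key} from Lemma \ref{lem:reg}. Let $0<\rho\le1/2$. The constants $C$ in this subsection do not depend on $\rho$.

The set $\cK$ is a symmetric convex body in a hyperplane. Hence there is $\mathcal N\subseteq\cK$ with $|\mathcal N|\le(3/\rho)^N$ and $\cK\subseteq\mathcal N+\rho\cK$. In case (B), take also a $(\Lambda\sqrt{d_0})^{-1}$-net of $\cU$ with at most $e^{N_0}$ points. With probability at least $1-e^{-N}$ we have $\|X\|_F\le3\sqrt{Nd_0}$, and then rounding $U$ to this net changes $H_U$ by at most $4\sqrt N$ in Frobenius norm.

Apply Lemma \ref{lem:iso} to the events of Lemma \ref{lem:reg} for all pairs of net points, and use that the features are Lipschitz in $x$. With probability at least $1-2e^{-N}$, for every $U\in\cU$ and $r\in\mathcal N$ there is an $r$-regular matrix $\tilde H$ with
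\[
\|H_U-\tilde H\|_F\le C\sqrt{N\log(3/\rho)+N_0}\le\Delta:=\rho\sqrt{nd}.
\]
Here $C_*$ is large in terms of $\rho$. We may also assume $n\ge\rho^{-2}$.

\paragraph{Residuals in the net.}
Fix $U,W,b$ and $r\in\mathcal N$, and write $H=H_U$. A tilde marks a quantity computed from $\tilde H$. Let $P=HW^T$ have columns $P_j$. Since $\|W\|\le1$,
\begin{equation}\label{eq:share}
\|P-\tilde P\|_F\le\Delta,\qquad\sum_j|P_j-\tilde P_j|\le\sqrt n\,\Delta=\rho n\sqrt d .
\end{equation}
As $\sigma$ is Lipschitz, $\sum_j|g_j-\tilde g_j|\le C\rho n\sqrt d$. Write $G=F^TDP$ with $D=\diag(r)$ and $F_{ij}=\sigma'(P_{ij}+b_j)$. We have $\|DF\|_F\le C\sqrt n$, and $\|D\tilde P\|_F\le C_0\sqrt n$ by (R1). Hence
\[
\|G-\tilde G\|_*\le\|DF\|_F\|P-\tilde P\|_F+\|F-\tilde F\|_F\|D\tilde P\|_F\le C\rho n\sqrt d .
\]
This also bounds $\sum_j|G_{jj}-\tilde G_{jj}|$. By (R2), both $\|\tilde G\|_F$ and $|(\tilde g_j)_j|$ are at most $C_0\sqrt{nd}$.

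Next, $\nabla^2g(w_j,b_j)=H^T\diag(v)H$ with $v_i=r_i\sigma''(P_{ij}+b_j)$. By (R1) and $|v|_\infty\Delta\le C\sqrt d$, both $\diag(v)\tilde H$ and $\diag(v)H$ have Frobenius norm at most $C\sqrt d$. Also $|v-\tilde v|_1\le C|P_j-\tilde P_j|$. Lemma \ref{lem:matrix}(1) and the bound on the rows of $\tilde H$ give
\[
\|\nabla^2g(w_j,b_j)-\nabla^2\tilde g(w_j,b_j)\|_*\le C\Delta\sqrt d+Cd\,|P_j-\tilde P_j| .
\]
Finally, $\sum_j|\ip{\tilde H^Tr,w_j}|\le C_0\sqrt{nd}\le C_0\rho n\sqrt d$. Adding these bounds, and using \eqref{eq:share} and $n\le d$, we obtain
\begin{equation}\label{eq:transfer}
\sum_j\big\|M_j+\kappa g_j\Id-\tilde A(w_j,b_j)\big\|_*\le C\rho nd^{3/2}.
\end{equation}
In particular, $\sum_j\|M_j+\kappa g_j\Id\|_*\le Cnd^{3/2}$ by (R3).

\paragraph{General residuals.}
A unit vector $r\in\cK$ can be written as $\sum_{k\ge0}\rho^kr^{(k)}$ with $r^{(k)}\in\mathcal N$ and $|r^{(0)}|\ge1-\rho\ge1/2$. The quantities $g_j$, $G$ and $M_j$ are linear in $r$. Summing the decompositions $G=\tilde G+(G-\tilde G)$ and $g_j=\tilde g_j+(g_j-\tilde g_j)$ over $k$ gives part 2, with $C_1=2C_0$ and with $C\rho$ in place of $\varepsilon$.

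For part 1, let $A_j$ be the matrix $\tilde A(w_j,b_j)$ belonging to $r^{(0)}$, and use \eqref{eq:transfer}. The terms with $k\ge1$ add at most $C\rho nd^{3/2}$. Choosing $\rho\le\varepsilon/C$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:reg}}
Write $h_i=\gamma\bar h_i$, where $\gamma=L=1$ in case (A). The vectors $\bar h_i$ are independent, centered and uniformly subgaussian in every direction. Their covariance $\Sigma$ satisfies $\|\Sigma\|\le L^2$. Put
\[
M[v]=\sum_iv_i(\bar h_i\bar h_i^T-\Sigma).
\]
In this subsection $c,C$ do not depend on $K$ or $\gamma$. We use fewer than twenty events, each of probability at least $0.99$ when the constants are large enough. Recall that $d$ is large and that $N\le d^2/C_*^2$. In sums with weights $r_i$ the expectations cancel, because $\sum_ir_i=0$.

\paragraph{Bounds common to both cases.}
The first bound in (R1) follows from concentration and a union bound. The second is Lemma \ref{lem:chain} for $Y=\ip{u,\bar h}^2$ with weights $r_i^2$. The third follows from $\E|H^Tr|^2\le L^2d$. Condition (R2) is Lemma \ref{lem:chain} for $Y=\sigma'(\ip{w,h}+b)\ip{u,h}$, indexed by $(u,w,b)\in\R^{2d+1}$.

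We also have
\begin{equation}\label{eq:nuc}
\|M[v]\|_*\le Cd^{3/2}|v|\qquad\text{for all }v\in\R^N .
\end{equation}
Indeed, for a fixed unit vector $v$ we have $\E\|M[v]\|_*\le\sqrt d\,(\E|\bar h|^4)^{1/2}\le Cd^{3/2}$. So with probability at least $1/2$, this bound holds up to a constant and $\max_i|\bar h_i|\le C\sqrt d$. Apply Lemma \ref{lem:iso} to these events for $v$ in a $\frac12$-net of the sphere. By Lemma \ref{lem:matrix}(1), returning to the actual data costs at most $C\sqrt{Nd}\le Cd^{3/2}$. Since $\|M[v]\|_*$ is a seminorm in $v$, the bound extends from the net to the sphere.

It remains to prove (R3).

\paragraph{Case (A).}
Write $w=su$ with $|u|=1$. Put $\xi=Xu$ and $\phi(t)=\chi(t)-t\,\E\chi'(Z)$. Then
\begin{equation}\label{eq:A}
A(w,b)=M[v]-\Big(\sum_ir_i\phi(\xi_i)\Big)\Id,\qquad v_i=r_i\sigma''(s\xi_i+b).
\end{equation}
Let $m_1^2=\E\phi'(Z)^2$ and $m_2^2=\E\sigma''(sZ+b)^2$. By \eqref{eq:crit} and compactness there is $\tau>0$ with $2m_2-m_1\ge8\tau$ for all $(s,b)$. Below, $o(1)$ tends to zero as $\min(K,d)\to\infty$, uniformly in everything else.

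\emph{The shift.} The functions $\phi'$ and $\phi''$ are bounded. The derivatives of $\phi(t)$, $\phi'(t)^2$ and $\sigma''(st+b)^2$ in $(s,b)$ are $O(1+|t|)$. Apply Lemma \ref{lem:chain} with $k=2$ and weights $r_i$ or $r_i^2$. With probability $1-o(1)$, a standard Gaussian vector $\zeta\in\R^N$ satisfies, for all $(s,b)$,
\begin{gather*}
\Big|\sum_ir_i\phi(\zeta_i)\Big|\le d^{1/4},\qquad\sum_ir_i^2\phi'(\zeta_i)^2=m_1^2|r|^2+o(1),\\
\sum_ir_i^2\sigma''(s\zeta_i+b)^2=m_2^2|r|^2+o(1).
\end{gather*}
By Lemma \ref{lem:gordon}, with probability $1-o(1)$ every $\xi=Xu$ is within distance $(1+o(1))\sqrt d$ of such a vector $\zeta$. Expand $\phi$ around $\zeta$ and use Cauchy--Schwarz on the linear term. The quadratic remainder is at most $C|r|_\infty d=o(\sqrt d)$. Likewise, replacing $\zeta$ by $\xi$ changes $|v|$ by at most $C|r|_\infty\sqrt d=o(1)$. So for all $(u,s,b)$,
\begin{equation}\label{eq:shift}
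\Big|\sum_ir_i\phi(\xi_i)\Big|\le(m_1|r|+o(1))\sqrt d,\qquad|v|=m_2|r|+o(1).
\end{equation}
Together with \eqref{eq:nuc}, this gives the norm bound in (R3).

\emph{The edge.} If $|r|\ge1/2$, then $v$ lies in the set
\[
\mathcal C=\{v:\tau\le|v|\le C,\ |v|_\infty\le C(Kd)^{-1/2}\}.
\]
By Lemma \ref{lem:semi} there is $\eta_0>0$ with the following property for large $K$ and $d$. For each fixed $v\in\mathcal C$, with probability at least $1/2$, both matrices $\pm M[v]$ have at least $2\eta_0d$ eigenvalues $\ge(2|v|-\tau)\sqrt d$, and $\max_i|x_i|\le C\sqrt d$.

Apply Lemma \ref{lem:iso} to these events for a $\rho'$-net of $\mathcal C$, where $\rho'\le\tau/2$. By \eqref{eq:nuc} and Lemma \ref{lem:matrix}(1), for \emph{every} $v\in\mathcal C$ there is then a matrix $B$ such that both $\pm B$ have at least $2\eta_0d$ eigenvalues $\ge(2|v|-2\tau)\sqrt d$, and
\[
\|M[v]-B\|_*\le C\rho'd^{3/2}+C\sqrt{dN\log(C/\rho')}\le\eta_0\tau d^{3/2}.
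\]
Here we chose first $\rho'$ small and then $C_*$ large. By Lemma \ref{lem:matrix}(2), both $\pm M[v]$ have at least $\eta_0d$ eigenvalues $\ge(2|v|-3\tau)\sqrt d$. By \eqref{eq:A} and \eqref{eq:shift}, both $\pm A(w,b)$ have at least $\eta_0d$ eigenvalues that are at least
\[
\big((2m_2-m_1)|r|-3\tau-o(1)\big)\sqrt d\ge\tau\sqrt d/2 .
\]
This proves (R3) with $\eta=\min(\eta_0,\tau/2)$.

\paragraph{Case (B).}
Put $t_i=\gamma\ip{w,\bar h_i}$ and $v_i=r_i(\sigma''(t_i+b)-\sigma''(b))$, and let
\[
\phi(t)=t\sigma'(t+b)-2\sigma(t+b)+2\sigma(b)+t\sigma'(b).
\]
Using $\sum_ir_i=0$, we get
\[
\gamma^{-2}A(w,b)=\sigma''(b)M[r]+M[v]+\Big(\sum_iv_i\Big)\Sigma-\Big(\sum_ir_i\gamma^{-2}\phi(t_i)\Big)\Id .
\]
We have $\phi(0)=\phi'(0)=0$ and $\phi''(t)=t\sigma'''(t+b)$. Hence
\[
|\phi'(t)|\le C\min(|t|,t^2),\qquad|\partial_b\phi(t)|\le C\min(t^2,|t|^3).
\]
So the process $\gamma^{-2}\phi(\gamma\ip{w,\bar h})$, indexed by $|w|\le1$ and $b\in\cB$, satisfies the hypotheses of Lemma \ref{lem:chain} with $\nu=\gamma$. The same holds for $\sigma''(\gamma\ip{w,\bar h}+b)-\sigma''(b)$. Moreover $|v|\le C\gamma$, because $\sum_ir_i^2\ip{w,\bar h_i}^2\le C$ as shown for (R1). With \eqref{eq:nuc} we obtain, for all $(w,b)$,
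\begin{equation}\label{eq:B}
\big\|\gamma^{-2}A(w,b)-\sigma''(b)M[r]\big\|_*\le C(\sqrt\gamma+K^{-1/2})\,d^{3/2}.
\end{equation}
This gives the norm bound in (R3).

Now let $|r|\ge1/2$ and $M=M[r]$. Then
\[
\E\|M\|_F^2=|r|^2\big(\E|\bar h|^4-\|\Sigma\|_F^2\big)\ge(d^2-L^4d)/4\ge d^2/8 .
\]
Lemma \ref{lem:chain} for $Y=\ip{u,\bar h}^2$ gives $\E\|M\|^2\le Cd$. Since $\|M\|_F^2\le\|M\|\,\|M\|_*$, Cauchy--Schwarz yields $\E\|M\|_*^2\ge cd^3$. By the Poincar\'e inequality and Lemma \ref{lem:matrix}(1), both $\|M\|_*$ and $\tr M$ have variance at most $Cd$. Also $\E\tr M=0$. So each of the bounds
\[
\|M\|_*\ge cd^{3/2},\qquad|\tr M|\le C\sqrt d,\qquad\|M\|\le C\sqrt d
\]
holds with probability at least $0.99$.

The positive and the negative part of $M$ then each have trace at least $cd^{3/2}$ and spectral norm at most $C\sqrt d$. Hence $M$ is $\eta_0$-indefinite for some $\eta_0>0$ that depends only on $L$. Recall that $|\sigma''|$ is bounded below on $\cB$. For $\gamma_0$ small and $K$ large, \eqref{eq:B} and Lemma \ref{lem:matrix}(2) therefore give (R3) with $\eta=c\gamma^2$. \qed

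\section{Activation functions satisfying Assumption \ref{ass}}\label{app:act}
The first condition is clear for the four functions below. To check \eqref{eq:crit}, let $0<s\le1$. Let $c_k$ be the coefficients of $u(t)=\sigma(st+b)$ in the orthonormal Hermite basis. We have
\[
\chi=\psi-(s^{-2}-1)u'',\qquad\psi=tu'-u''-\kappa u .
\]
The coefficients of $\psi$ are $(k-\kappa)c_k$, so $\Var\psi'(Z)=\sum_{k\ge2}k(k-\kappa)^2c_k^2$.

For $\kappa=2$ this is at most $\sum_kk(k-1)(k-2)c_k^2=\E u'''(Z)^2$. By the triangle inequality, $\Var\chi'(Z)\le s^{-4}\E u'''(Z)^2$. So \eqref{eq:crit} follows from
\begin{equation}\label{eq:suff1}
s^2\,\E\sigma'''(sZ+b)^2<4\,\E\sigma''(sZ+b)^2 .
\end{equation}
At $s=0$ the two conditions coincide.

If $s=1$, $b=0$ and $c_2=0$, take $\kappa=3$. Then
\[
\Var\chi'(Z)\le\sum_{k\ge3}k(k-1)(k-3)c_k^2=\E\sigma'''(Z)^2-\E\sigma''(Z)^2,
\]
so it suffices that
\begin{equation}\label{eq:suff2}
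\E\sigma'''(Z)^2<5\,\E\sigma''(Z)^2 .
\end{equation}

\paragraph{Softplus.}
For $\sigma(t)=\mu^{-1}\log(1+e^{\mu t})$ we have $\sigma'''=-\mu\tanh(\mu t/2)\,\sigma''$. So \eqref{eq:suff1} holds for all $s\le1$ and all $b$ when $0<\mu\le2$.

\paragraph{GELU.}
Here $\sigma''=(2-t^2)\varphi$ and $\sigma'''=(t^3-4t)\varphi$, where $\varphi$ is the standard normal density. With $v=s^2/(1+2s^2)\le1/3$,
\[
\frac{\E\sigma'''(sZ)^2}{\E\sigma''(sZ)^2}=\frac{16v-24v^2+15v^3}{4-4v+3v^2}\le\frac{16}9,
\]
which gives \eqref{eq:suff1}.

\paragraph{Tanh and sigmoid.}
For $T=\tanh$, direct integration over $\R$ gives
\[
\int(T'')^2=\frac{16}{15},\qquad\int(T''')^2=\frac{64}{21},\qquad\int t^2(T'')^2=\frac{4\pi^2}{45}.
\]
Let $\sigma(t)=T(\mu t)$. Bound the Gaussian weight $e^{-t^2/(2\mu^2)}$ by one in the numerator, and apply Jensen's inequality to it in the denominator. This gives
\[
\frac{\E\sigma'''(Z)^2}{\E\sigma''(Z)^2}\le\frac{20}7\,\mu^2\exp\Big(\frac{\pi^2}{24\mu^2}\Big).
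\]
The right side is below $4.4$ for $\mu=1$ and below $3.8$ for $\mu=1/2$. So \eqref{eq:suff2} holds for tanh and for the sigmoid $\frac12(1+\tanh(t/2))$.

\section{Extension to several classes and to skip units}\label{app:ext}
Replace $N\Phi$ by any $C^2$ function $\ell$ of the outputs $(f(x_i))_i$. On the event of Lemma \ref{lem:key}, every local minimum satisfies
\begin{equation}\label{eq:gen}
|\nabla\ell|^2\le Kd\,|\nabla\ell|_\infty^2 .
\end{equation}
Otherwise $r=-\nabla\ell/|\nabla\ell|$ lies in $\cK$, and all $g_j$ vanish. The first term of \eqref{eq:hess} becomes $\dot f^T(\nabla^2\ell)\dot f$, which still vanishes in codimension at most $N$. The arguments of Lemmas \ref{lem:saddle} and \ref{lem:min} then give the same contradiction.

Now take \emph{any} network with $m$ outputs and the multi-class cross-entropy loss. Add to each output its own copy of the model $f$ from case (A), that is, $O(N/d)$ units which read the input and connect directly to that output. At a local minimum, apply \eqref{eq:gen} to each copy with all other parameters fixed. The entries of $\nabla\ell$ lie in $[-1,1]$. They have absolute value at least $1/2$ at the misclassified samples of the corresponding class. Hence every local minimum has at most $4Kd$ errors per class, whatever the original network is.

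\end{document}
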